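# The Error Exponent Trade-off in Interactive Testing of a Gaussian Correlation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two parties hold the two coordinates of $n$ i.i.d. samples of a centered bivariate Gaussian vector with correlation $\rho$. They share randomness and exchange $R$ nats per sample in any number of rounds. We determine the exact trade-off between $R$ and the two error exponents in two settings. The first is testing $\rho\ge\rho_0$ against $\rho\le\rho_1$ with unknown variances, which we solve in closed form for all $-1<\rho_1<\rho_0<1$. The second is testing between two values $\rho_1\le0\le\rho_0$ with unit variances. In both, a single message is optimal at every rate. The converse combines a dimension-free second-order inequality for the probability of a rectangle, viewed as a function of the correlation, with a stopping argument on the protocol tree.**

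## I. Introduction

Alice and Bob observe the two coordinates of a Gaussian sample and wish to decide whether their correlation is high or low. We ask how much they must communicate for both error probabilities to decay with prescribed exponents.

Most work on distributed testing concerns the Stein exponent, where only one error is required to decay exponentially. Ahlswede and Csiszár [2] found it for testing against independence. General schemes based on quantization and binning appear in [3], [4]. Converse bounds for Gaussian correlations were given by Rahman and Wagner [5], by Hadar, Liu, Polyanskiy and Shayevitz [1], and by Wen and Gohari [6]. Wu and Watanabe [7] recently settled testing against dependence. Interactive protocols were studied in [8], [9].

The trade-off between two positive exponents goes back to Han and Kobayashi [10], with further achievability results by Weinberger and Kochman [11]. For Gaussian testing against independence with unlimited samples, Sahasranand and Tyagi [12] gave a scheme for any two error probabilities. They proved it asymptotically optimal among one-way protocols when one of the errors is held fixed. We know of no earlier matching converse for interactive Gaussian testing at a finite positive rate with both exponents positive.

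We prove such a converse here. Our starting point is the idea of [1] of following a fixed message as the correlation varies continuously. We apply it to the rectangles of a protocol, in three steps.

1. We prove a differential inequality for the probability of a rectangle, in Fisher's variable $z=\operatorname{artanh}\rho$.
2. Applied to a thin shell of the right radius, this dimension-free inequality becomes a sharp comparison with spherical caps at positive rate.
3. The comparison requires a set made of rectangles of small total weight. One decision region is such a set when it is unlikely under independence. We show that the other region then contains such a set too.

The formal setup is as follows; logarithms are natural. Alice has $X\in\mathbb R^n$ and Bob has $Y\in\mathbb R^n$. The pairs $(X_k,Y_k)$ are i.i.d. centered Gaussian with correlation $\rho\in(-1,1)$, and $P_\rho$ denotes the law of $(X,Y)$ when both variances are one. The parties share randomness and exchange bits in any number of rounds, after which one of them outputs $0$ or $1$.

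A sequence of protocols has *rate* $R$ if the total number of bits is always at most $(nR+o(n))/\log2$. Given hypotheses $H_0,H_1$, the triple $(R,E_0,E_1)$ is *achievable* if some sequence of rate $R$ satisfies
$$\sup_{P\in H_j}P(\text{output}\ne j)\le e^{-nE_j+o(n)},\qquad j=0,1.$$

For comparison, consider one-way testing between two values $0\le\rho_1<\rho_0$ with unit variances. Put $\bar\rho=(\rho_0-\rho_1)/(1-\rho_1)$. The bounds of [5] and [1] on the Stein exponent are, respectively,
$$-\tfrac12\log\big(1-\bar\rho^{\,2}(1-e^{-2R})\big)\qquad\text{and}\qquad \frac{\bar\rho^{\,2}}{1-\bar\rho^{\,2}}\,R. \tag{1}$$
In both, $\bar\rho$ comes from shifting $\rho_1$ to zero with common randomness.

## II. Main Result

**Theorem 1.** *Let $-1<\rho_1<\rho_0<1$. Consider $H_0:\rho\ge\rho_0$ against $H_1:\rho\le\rho_1$, with arbitrary unknown positive variances under both hypotheses. For $E_0,E_1>0$ put*
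$$\eta_j=\sqrt{(1-\rho_j^2)(e^{2E_j}-1)},\qquad a=\frac{\eta_0+\eta_1}{\rho_0-\rho_1},\qquad b=\frac{\rho_1\eta_0+\rho_0\eta_1}{\rho_0-\rho_1}.$$
*Then $(R,E_0,E_1)$ is achievable if and only if $a^2-b^2<1$ and*
$$R\ \ge\ \frac12\log\frac1{1-a^2+b^2}+\begin{cases}E_1,&\rho_1\ge0,\\ \frac12\log(1+b^2),&\rho_1\le0\le\rho_0,\\ E_0,&\rho_0\le0.\end{cases} \tag{2}$$
*Every achievable triple is achieved by one message from Alice to Bob.*

To interpret (2), let $\theta=\operatorname{artanh}\rho_0-\operatorname{artanh}\rho_1$ and $x_j=\sqrt{e^{2E_j}-1}$. Then
$$a^2-b^2=\frac{x_0^2+x_1^2+2x_0x_1\cosh\theta}{\sinh^2\theta}.$$
For $\rho_1\ge0$, the whole trade-off therefore equals the one for the thresholds
$$\tanh\theta=\frac{\rho_0-\rho_1}{1-\rho_0\rho_1}\qquad\text{and}\qquad 0.$$
Thus the exact shift of correlations in this problem is a Möbius map. As $E_0\to0$, the best $E_1$ tends to the first expression in (1), with $\tanh\theta$ in place of $\bar\rho$.

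Our second theorem concerns the unit-variance model of [1]. Write
$$\kappa_\rho=\frac{\rho}{1-\rho^2},\qquad \psi(\kappa)=\max_{|q|<1}\Big\{\kappa q+\tfrac12\log(1-q^2)\Big\}.$$
The maximizer is $q=\psi'(\kappa)$, and it solves $\kappa_q=\kappa$. For $0<\alpha<1$, $|\tau|<1$ and $v>0$, let $s=\sqrt{(1-\alpha^2)(1-\tau^2)}$ and define
$$\begin{aligned}
C_{\alpha,\tau}(\kappa)&=\tfrac12\log(1-\tau^2)+\alpha\tau\kappa+\psi(s\kappa),\\
N_\rho(v)&=\frac{v}{1-\rho^2}-1-\log v+\tfrac12\log(1-\rho^2),\\
F_\rho(v,\alpha,\tau)&=N_\rho(v)-C_{\alpha,\tau}(v\kappa_\rho).
\end{aligned}$$

**Theorem 2.** *Let $-1<\rho_1\le0\le\rho_0<1$ with $\rho_1\ne\rho_0$, and let $H_j=\{P_{\rho_j}\}$. Let $R,E_0,E_1>0$ and $\alpha=\sqrt{1-e^{-2R}}$. Then $(R,E_0,E_1)$ is achievable if and only if, for all $v>0$ and $|\tau|<\alpha$,*
$$F_{\rho_0}(v,\alpha,\tau)\ge E_0\qquad\text{or}\qquad F_{\rho_1}(v,\alpha,\tau)\ge E_1. \tag{3}$$
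*Again one message suffices.*

This includes testing against independence. We do not determine the trade-off for two simple hypotheses of the same strict sign.

The theorems yield a large-deviation counterpart, at every rate, of the minimax estimation result of [9].

**Corollary 3.** *Let $R>0$ and $0<\epsilon<1$, and let the variances be either one or unknown. Over all interactive estimators of rate $R$, the best exponent of the worst-case probability of $|\hat\rho-\rho|>\epsilon$ is*
$$E_\epsilon(R)=\frac12\log\frac{1-\epsilon^2e^{-2R}}{1-\epsilon^2}.$$

The converses rest on the next inequality. On the cube $\{\pm1\}^n$, $P_\rho$ denotes the law of $n$ independent pairs of uniform signs with correlation $\rho$. Call a function $i$ on $\mathbb R$ *admissible* if $i(z)/\cosh2z$ is a concave function of $\tanh2z$. For smooth $i$, this is equivalent to $i''\le4i$.

**Theorem 4.** *On the cube or in Gaussian space, in any dimension, let $G$ be a finite nonempty disjoint union of rectangles $A_k\times B_k$ of positive measure. Put $W=\sum_k\sqrt{P_0(A_k\times B_k)}$. Then*
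$$i(z)=2\log\frac{W}{P_{\tanh z}(G)}$$
*is admissible.*

For one rectangle, comparing the points $-z,0,z$ gives $P_\rho(G)P_{-\rho}(G)\ge P_0(G)^{2/(1-\rho^2)}$. This special case is of the type used by Chakrabarti and Regev [13], and is closely related to the Gaussian inequalities of Fathi [14] and Nakamura and Tsuji [15]. We need the inequality around every correlation. Derivatives of the related entropic transport cost are studied in [16].

## III. Proof of Main Result

Let $S$ be the unit sphere of $\mathbb R^n$, with uniform probability measure $\sigma$. The *profile* of a sequence of sets $G\subset S\times S$ is
$$L(\kappa)=\lim_{n\to\infty}\frac1n\log\int_Ge^{n\kappa\langle x,y\rangle}\,d\sigma(x)\,d\sigma(y).$$
The functions under the limit are convex and $1$-Lipschitz, unless identically $-\infty$. Hence a profile, possibly identically $-\infty$, exists along a subsequence. We pass to subsequences without comment.

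The profile of $S\times S$ is $\psi$, so every profile is at most $\psi$. Let $Q_\kappa$ be the law on $S\times S$ with density proportional to $e^{n\kappa\langle x,y\rangle}$. Both of its marginals are $\sigma$.

For $|\tau|<\alpha<1$ put
$$J(\alpha,\tau)=\frac12\log\frac{1-\tau^2}{1-\alpha^2},\qquad r=\frac\tau\alpha.$$
The number $q=re^{-J(\alpha,\tau)}$ satisfies $(1-\tau^2)(1-q^2)=1-r^2$, $s\kappa_r=\kappa_q$ and $\alpha\tau+sq=r$. It follows that
$$C_{\alpha,\tau}(\kappa_r)=\psi(\kappa_r),\qquad C_{\alpha,\tau}'(\kappa_r)=\psi'(\kappa_r). \tag{4}$$

Both converses will follow from one dichotomy.

**Lemma 5.** *Take a sequence of deterministic protocols of rate $R$ on $S\times S$. Let $G_j$ be the set of inputs with output $j$, and let $L_j$ be its profile. Let $|\tau|<\alpha<1$ and $C=C_{\alpha,\tau}$.*

*(a) If $R+L_0(0)\le J(\alpha,\tau)$, then $L_0\ge C$ on $\mathbb R$ or $L_1\ge C$ on $\mathbb R$.*

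*(b) If $R\le-\frac12\log(1-\alpha^2)$, then $L_0\ge C$ on $(-\infty,0]$ or $L_1\ge C$ on $[0,\infty)$.*

Its proof uses Theorem 4, which we establish first. As in Gross's proof of the logarithmic Sobolev inequality [17], we begin with a two-point inequality, tensorize, and apply the central limit theorem. For a law $\pi$ on pairs of points of the cube, set
$$\mathcal D(\pi)=\mathbb E_\pi\log\frac{\pi(Y|X)}{P_\rho(Y|X)}+\mathbb E_\pi\log\frac{\pi(X|Y)}{P_\rho(X|Y)}.$$

**Lemma 6.** *Let $\pi(x,y)=f(x)g(y)P_\rho(x,y)$ be a law on $\{\pm1\}^2$, with $f,g\ge0$. Put $V(\pi)=16/\sum_{x,y}\pi(x,y)^{-1}$, read as $0$ if an entry vanishes. Then*
$$V(\pi)\ge1-\rho^2-2\mathcal D(\pi).$$

*Proof.* By continuity we may assume
$$\pi(x,y)=\frac{(1+\beta x)(1+\gamma y)(1+\rho xy)}{4(1+w)},\qquad |\beta|,|\gamma|<1,\quad w=\rho\beta\gamma.$$
Direct summation gives $V=(1-\rho^2)(1-\beta^2)(1-\gamma^2)/(1-w^2)$. Thus
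$$1-\rho^2-V=\frac{1-\rho^2}{1-w^2}\big(\beta^2+\gamma^2-(1+\rho^2)\beta^2\gamma^2\big).$$
The ratios in $\mathcal D$ are $(1+\gamma y)/(1+\rho\gamma x)$ and $(1+\beta x)/(1+\rho\beta y)$. Using $(1+u)\log(1+u)=u+\sum_{k\ge2}\frac{(-u)^k}{k(k-1)}$, we obtain
$$2(1+w)\mathcal D=\sum_{j\ge1}\frac{1-\rho^{2j}}j\,(\beta^{2j}+\gamma^{2j})\,c_j,\qquad c_j=\frac1{2j-1}-\frac w{2j+1}>0.$$
By the AM–GM inequality, $(1-\rho^{2j})/j\ge(1-\rho^2)|\rho|^{j-1}$. It is therefore enough to show
$$(1-w)\sum_{j\ge1}|\rho|^{j-1}(\beta^{2j}+\gamma^{2j})c_j\ \ge\ \beta^2+\gamma^2-(1+\rho^2)\beta^2\gamma^2. \tag{5}$$
If $w\le0$, the term $j=1$ suffices.

Suppose $w>0$. By AM–GM again, $(|\beta|^j-|\gamma|^j)^2\ge j^2|\beta\gamma|^{j-1}(|\beta|-|\gamma|)^2$. Hence
$$|\rho|^{j-1}(\beta^{2j}+\gamma^{2j})\ge w^{j-1}\big(2|\beta\gamma|+j^2(|\beta|-|\gamma|)^2\big).$$
Collecting powers of $w$ gives $\sum_jw^{j-1}c_j=1$ and $\sum_jj^2w^{j-1}c_j=1/(1-w)$. So the left side of (5) is at least
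$$2|\beta\gamma|(1-w)+(|\beta|-|\gamma|)^2=\beta^2+\gamma^2-2|\rho|\beta^2\gamma^2.$$
Since $2|\rho|\le1+\rho^2$, this proves (5). $\square$

*Proof of Theorem 4.* Start with one rectangle $G=A\times B$ on the cube. Let $\mu$ be the uniform measure, $\rho=\tanh z$, $\pi=P_\rho(\cdot\,|G)$ and $Z=\sum_kX_kY_k$. Since $P_\rho(x,y)=e^{z\langle x,y\rangle}/(4\cosh z)^n$,
$$i''(z)=2\big(n(1-\rho^2)-\operatorname{Var}_\pi Z\big). \tag{6}$$
The marginals of $\pi$ are supported on $A$ and $B$, so
$$\mathcal D(\pi)=2D(\pi\|P_\rho)-D(\pi_X\|\mu)-D(\pi_Y\|\mu)\le\log\frac{\mu(A)\mu(B)}{P_\rho(G)^2}=i(z). \tag{7}$$

To bound the variance, we use the conditioning $U_k=(X_{>k},Y_{<k})$ from interactive source coding [18]. Given $U_k$, the law $\pi$ is the product of a function of $x_{\le k}$, the factor $P_\rho(x_k,y_k)$, and a function of $y_{\ge k}$. Therefore the conditional law $\pi_k$ of $(X_k,Y_k)$ has the form in Lemma 6, and
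$$X_{<k}-X_k-Y_k-Y_{>k}\quad\text{is a Markov chain given }U_k. \tag{8}$$
Expand $\pi(Y|X)$ in increasing order of coordinates and $\pi(X|Y)$ in decreasing order. By (8), this gives $\mathcal D(\pi)=\sum_k\mathbb E\,\mathcal D(\pi_k)$.

Now define
$$\phi_k=\frac{V(\pi_k)\,X_kY_k}{4\pi_k(X_k,Y_k)}.$$
Then $\mathbb E[\phi_k|X_k,U_k]=\mathbb E[\phi_k|Y_k,U_k]=0$, and
$$\mathbb E[\phi_k^2|U_k]=\mathbb E[\phi_kX_kY_k|U_k]=V(\pi_k).$$
By (8), we also have $\mathbb E[\phi_k|X,Y_{<k}]=0$ and $\mathbb E[\phi_k|X_{>k},Y]=0$.

For $j<k$, both $\phi_j$ and $X_jY_j$ are functions of $(X,Y_{<k})$. For $j>k$, they are functions of $(X_{>k},Y)$. In either case they are orthogonal to $\phi_k$. Hence $\phi=\sum_k\phi_k$ has mean zero and satisfies $\mathbb E\phi Z=\mathbb E\phi^2=\sum_k\mathbb EV(\pi_k)$. Cauchy–Schwarz and Lemma 6 give
$$\operatorname{Var}_\pi Z\ge\sum_k\mathbb EV(\pi_k)\ge n(1-\rho^2)-2\mathcal D(\pi).$$
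Together with (6) and (7), this proves $i''\le4i$.

Admissibility is preserved by pointwise limits. Applying the central limit theorem to normalized block sums gives the Gaussian statement when $A$ and $B$ are finite unions of boxes. Approximation in Gaussian measure extends it to measurable sets.

Finally, consider a union. Let $i_k$ be the function of the $k$th rectangle and $w_k=\sqrt{P_0(A_k\times B_k)}/W$. Then
$$i=-2\log\sum_kw_ke^{-i_k/2}=\min_\nu\Big\{\sum_k\nu_ki_k+2D(\nu\|w)\Big\},$$
where $\nu$ ranges over probability vectors. Nonnegative constants are admissible. So are nonnegative combinations and minima of admissible functions. $\square$

We next bring in the dimension by rescaling, as is done for logarithmic Sobolev inequalities [19]. Say that a sequence of sets in $S\times S$ has *weight at most $J$* if each set is a finite disjoint union of rectangles and
$$\sum_k\sqrt{\sigma(A_k)\sigma(B_k)}\le e^{nJ/2+o(n)}.$$

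**Lemma 7.** *Let $|\tau|<\alpha<1$ and $\delta\ge0$. Suppose $G$ has weight at most $J(\alpha,\tau)+\delta$ and a finite profile $L$. Then, with $\kappa=\sinh(2z)/(2s)$,*
$$\frac{L(\kappa)-C_{\alpha,\tau}(\kappa)-\delta/2}{\cosh2z}\quad\text{is convex in }\tanh2z. \tag{9}$$
*If moreover $\delta=0$ and $Q_{\kappa_r}(G)\ge e^{-o(n)}$, then $L\ge C_{\alpha,\tau}$ on $\mathbb R$.*

*Proof.* Let $G^v$ be the set of points $(r_1x,r_2y)$ with $(x,y)\in G$ and $r_1,r_2\in[\sqrt{nv},\sqrt{nv+1}]$. Each of the two shells has volume $(2\pi ev)^{n/2}e^{O(\log n)}$. The formula for the Gaussian density gives, uniformly in $G$,
$$P_\rho(G^v)=e^{-nN_\rho(v)+O(\log n)}\int_Ge^{nv\kappa_\rho\langle x,y\rangle}\,d\sigma\,d\sigma. \tag{10}$$
Apply Theorem 4 to $G^v$, dropping null rectangles, and evaluate $W$ using (10) at $\rho=0$. Replacing $W$ by an upper bound only adds a nonnegative constant to $i$. Dividing by $n$ and taking limits, we find that
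$$J(\alpha,\tau)+\delta-N_0(v)+2N_\rho(v)-2L(v\kappa_\rho),\qquad\rho=\tanh z,$$
is admissible.

Choose $v=1/s$, so that $v\kappa_\rho=\kappa$. We have $J(\alpha,\tau)+\log s=\log(1-\tau^2)$ and $2\psi(\kappa_\rho)=\cosh2z-1-2\log\cosh z$. The admissible function therefore equals
$$(v-1)\cosh2z-\alpha\tau v\sinh2z-2\big(L(\kappa)-C_{\alpha,\tau}(\kappa)-\delta/2\big).$$
After division by $\cosh2z$, the first two terms are affine in $\tanh2z$. This proves (9).

Under the additional assumptions, $L(\kappa_r)=\psi(\kappa_r)$. Since $L$ is convex and $L\le\psi$, it is differentiable at $\kappa_r$ with slope $\psi'(\kappa_r)$. By (4), the convex function in (9) vanishes there together with its derivative. It is therefore nonnegative. $\square$

From now on we append the output to the transcript and pad all transcripts to a common length $\ell=O(n)$. A node $w$ of the protocol tree corresponds to a rectangle $A_w\times B_w$. The next argument stops the protocol according to the information revealed, a device familiar from protocol compression [20].

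**Lemma 8.** *Let $J>0$ and $\kappa\in\mathbb R$. Suppose that $G_0$, decomposed into its leaves, has weight at most $J$, and that $Q_\kappa(G_1)\ge1/2$. Then $G_1$ contains a set of weight at most $J$ whose $Q_\kappa$-probability is at least $n^{-O(1)}$.*

*Proof.* Write $Q=Q_\kappa$. Let $W_0$ be the sum of $\sqrt{\sigma(A)\sigma(B)}$ over the leaves $A\times B$ of $G_0$. Choose $K=nJ+o(n)$ such that $W_0e^{-K/2}\le e^{-\sqrt n}$. For each node define
$$p_w(x)=-\log Q(B_w|x),\qquad q_w(y)=-\log Q(A_w|y).$$

Follow the path of an input $(x,y)$ drawn from $Q$. The sum $p_w(x)+q_w(y)$ starts at zero. Each bit increases it by minus the logarithm of that bit's probability, given the past and the listener's input. Such an increment exceeds $\sqrt n$ with probability at most $2e^{-\sqrt n}$. So for large $n$, with probability at least $1/3$, the output is $1$ and no increment exceeds $\sqrt n$.

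Stop at the first node where the sum reaches $K$, or at the leaf if it never does. On the event just described, the depth and the integer parts of $p_w(x)$ and $q_w(y)$ take $O(n^3)$ joint values. Some value $(d,j,k)$ therefore occurs, together with output $1$, with probability $\Omega(n^{-3})$. It satisfies $j+k\le K+\sqrt n$. Moreover, either $d=\ell$ or $j+k\ge K-2$.

For each node $w$ of depth $d$, let
$$A_w'=\{x\in A_w:\lfloor p_w(x)\rfloor=j\},\qquad B_w'=\{y\in B_w:\lfloor q_w(y)\rfloor=k\}.$$
The rectangles $A_w'\times B_w'$ are disjoint and cover a part of $G_1$ of probability $\Omega(n^{-3})$. Also,
$$\sigma(A_w')\le e^{j+1}Q(A_w\times B_w),\qquad\sigma(B_w')\le e^{k+1}Q(A_w\times B_w).$$
Summing over $w$ gives
$$\sum_w\sqrt{\sigma(A_w')\sigma(B_w')}\le e^{1+(j+k)/2}\le e^{nJ/2+o(n)}.$$

It remains to shrink these rectangles so that they avoid $G_0$. If $d=\ell$, discard the leaves with output $0$.

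Otherwise, consider each leaf $A\times B$ of $G_0$ and its ancestor $w$ at depth $d$. Removing $A$ from $A_w'$ loses probability at most $e^{-j}\sigma(A)$. Removing $B$ from $B_w'$ loses at most $e^{-k}\sigma(B)$. Make whichever removal has the smaller bound. What remains is a family of rectangles inside $G_1$, and the total loss is at most
$$\sum_{A\times B}\min\{e^{-j}\sigma(A),e^{-k}\sigma(B)\}\le e^{-(j+k)/2}W_0\le e^{1-\sqrt n}=o(n^{-3}).\qquad\square$$

*Proof of Lemma 5.* Write $J=J(\alpha,\tau)$. There are at most $e^{nR+o(n)}$ leaves. By Cauchy–Schwarz, $G_0$ has weight at most $R+L_0(0)$.

(a) Here $G_0$ has weight at most $J$. Along a subsequence, one of the two sets $G_0,G_1$ has $Q_{\kappa_r}$-probability at least $1/2$. If it is $G_0$, Lemma 7 gives $L_0\ge C$. If it is $G_1$, apply Lemma 7 to the subset supplied by Lemma 8 to get $L_1\ge C$.

(b) Replacing $y$ by $-y$ and exchanging the outputs if necessary, assume $\tau\ge0$. By (a), we may also assume that $\delta=R+L_0(0)-J$ is positive. The hypothesis on $R$ says that $C(0)\le J-R$. Hence $u=L_0-C-\delta/2$ satisfies $u(0)\ge\delta/2$.

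On the other hand, (4) and $L_0\le\psi$ give $u(\kappa_r)\le-\delta/2$. In particular $\kappa_r>0$. The convexity (9) now forces $u>0$ on $(-\infty,0]$. $\square$

For achievability we use spherical quantization and, when needed, binning. These are Gaussian versions of the schemes in [10] and [4]. Write $x=X/|X|$ and $y=Y/|Y|$.

**Lemma 9.** *Fix $0<\alpha<1$ and $|\rho|<1$. Let $u$ be a unit vector determined by $x$ and the shared randomness, with $\langle u,x\rangle=\alpha$. Put $V=|X||Y|/n$ and $T=\langle u,y\rangle$. For every $E\ge0$,*
$$P_\rho\big(F_\rho(V,\alpha,T)\ge E\big)\le e^{-nE+O(\log n)}.$$
*Moreover,*
$$\min_{v>0}F_\rho(v,\alpha,\tau)=\Phi_\rho(\alpha,\tau):=\frac12\log\left(1+\frac{(\tau-\rho\alpha)^2}{(1-\rho^2)(1-\tau^2)}\right). \tag{11}$$

*Proof.* Let $v_1=|X|^2/n$ and $v_2=|Y|^2/n$. Let $q$ be the cosine of the angle between the projections of $x$ and $y$ onto $u^\perp$. When $T=\tau$, the inner product $\langle x,y\rangle$ equals $t=\alpha\tau+sq$.

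In polar coordinates, for $n\ge4$, the vector $(v_1,v_2,T,q)$ has density $c_nh\,e^{-nI}$. Here $c_n=e^{O(\log n)}$, the function $h$ does not depend on $n$, and
$$I=\frac{v_1+v_2-2\rho t\sqrt{v_1v_2}}{2(1-\rho^2)}-1+\frac12\log\frac{1-\rho^2}{v_1v_2(1-\tau^2)(1-q^2)}.$$
Comparing with the density for $n=4$ gives $P_\rho(I\ge E)\le(c_n/c_4)e^{-(n-4)E}$. The minimum of $I$ over $q$, and over $v_1,v_2$ with $v_1v_2=v^2$, is $F_\rho(v,\alpha,\tau)$. This proves the first claim.

Minimizing $I$ first over $v_1,v_2$ gives
$$\frac12\log\frac{(1-\rho\alpha\tau-\rho sq)^2}{(1-\rho^2)(1-\tau^2)(1-q^2)}.$$
For $A>|B|$, the minimum of $(A-Bq)^2/(1-q^2)$ is $A^2-B^2$. Finally,
$$(1-\rho\alpha\tau)^2-\rho^2s^2=(1-\rho^2)(1-\tau^2)+(\tau-\rho\alpha)^2,$$
which proves (11). $\square$

The quantizer is as follows. Let $p=(1-\alpha^2)^{n/2}e^{O(\log n)}$ be the probability that a uniform unit vector has inner product with $x$ within $1/n$ of $\alpha$. The parties share $\lceil n^2/p\rceil$ independent uniform codewords. Alice selects the first one with this property and calls it $\hat u$. She fails with probability at most $e^{-n^2}$.

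Sending the index of $\hat u$ takes rate $-\frac12\log(1-\alpha^2)$. The vector $\hat u$ is within $O(1/n)$ of a vector $u$ as in Lemma 9, so the index gives Bob the value of $T$ up to $O(1/n)$.

*Proof of Theorem 1.* The ratio $b/a$ lies strictly between $\rho_1$ and $\rho_0$. Negating $Y$ and exchanging the hypotheses changes the sign of $b$. We may thus assume $b\ge0$, and then $\rho_0>0$.

For $\lambda>0$ with $\lambda^2(a^2-b^2)<1$, define
$$(\alpha_\lambda,\tau_\lambda)=\frac{(\lambda a,\lambda b)}{\sqrt{1+\lambda^2b^2}}.$$
Then $0\le\tau_\lambda<\alpha_\lambda<1$. Since $\rho_0a-b=\eta_0$ and $b-\rho_1a=\eta_1$,
$$\Phi_{\rho_j}(\alpha_\lambda,\tau_\lambda)=\tfrac12\log\big(1+\lambda^2(e^{2E_j}-1)\big). \tag{12}$$
Writing $J_\lambda=J(\alpha_\lambda,\tau_\lambda)$, we also have
$$J_\lambda=-\tfrac12\log\big(1-\lambda^2(a^2-b^2)\big),\qquad-\tfrac12\log(1-\alpha_\lambda^2)=J_\lambda+\tfrac12\log(1+\lambda^2b^2). \tag{13}$$

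*Converse.* Consider the countably many laws with both variances $1/v$, where $v$ is a positive rational, and with correlation $\rho_0$ or $\rho_1$. If $\rho_1\ge0$, include $P_0$, which then belongs to $H_1$.

Restrict the inputs to $|X|^2,|Y|^2\in[n,n+1]$. Fixing the two radii and the shared randomness gives a deterministic protocol on $S\times S$. As in (10), the error probability under the law $(\rho,v)$ is at least
$$e^{-nN_\rho(v)-O(\log n)}\;\mathbb E\int_{\text{wrong output}}e^{nv\kappa_\rho\langle x,y\rangle}\,d\sigma\,d\sigma.$$
The expectation is over the shared randomness and the radii, the latter distributed as under Lebesgue measure on the shell. This distribution does not depend on $(\rho,v)$.

Enumerate the laws and apply Markov's inequality with factor $2^{k+1}$ to the $k$th one. Some choice of radii and randomness meets all these bounds at once. The resulting profiles satisfy, for all $v>0$ by continuity,
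$$L_1(v\kappa_{\rho_0})\le N_{\rho_0}(v)-E_0,\qquad L_0(v\kappa_{\rho_1})\le N_{\rho_1}(v)-E_1. \tag{14}$$
If $\rho_1\ge0$, they also satisfy $L_0(0)\le-E_1$.

Take $\lambda<1$ and $C=C_{\alpha_\lambda,\tau_\lambda}$. If $L_1\ge C$ at all points $v\kappa_{\rho_0}$, then (14) and (11) give $\Phi_{\rho_0}(\alpha_\lambda,\tau_\lambda)\ge E_0$, contradicting (12). Likewise, $L_0\ge C$ cannot hold at all points $v\kappa_{\rho_1}$.

If $\rho_1\ge0$, Lemma 5(a) therefore forces
$$R>J_\lambda-L_0(0)\ge J_\lambda+E_1.$$
If $\rho_1\le0$, Lemma 5(b) and (13) force
$$R>J_\lambda+\tfrac12\log(1+\lambda^2b^2).$$
Let $\lambda$ increase to $\min\{1,(a^2-b^2)^{-1/2}\}$. Since $R$ is finite, we obtain $a^2-b^2<1$ and (2).

*Achievability.* Use the quantizer with $(\alpha,\tau)=(\alpha_1,\tau_1)$. Bob outputs $0$ if $\langle\hat u,y\rangle\ge\tau$, and $1$ otherwise. The rule is scale invariant, so we may take unit variances.

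The function $(t-\rho\alpha)/\sqrt{1-t^2}$ increases in $t$, and $\rho_1\alpha<\tau<\rho_0\alpha$. Lemma 9 and (12) thus bound the error at $\rho_j$ by $e^{-nE_j+o(n)}$.

These two correlations are the worst cases. Indeed, $Y$ can be represented as a positive multiple of $\rho(1-\rho^2)^{-1/2}X+Z$, with $Z$ standard Gaussian and independent of $X$. For large $n$, Bob's region for output $0$ is a convex cone containing $X$. Its probability therefore increases with $\rho$. By (13), this settles the case $\rho_1\le0$.

If $\rho_1\ge0$, give the codewords independent uniform labels from a set of size $\lceil e^{n(J_1+E_1)}\rceil$. Alice sends only the label of $\hat u$. Bob outputs $0$ if some codeword with that label has inner product at least $\tau$ with $y$.

This does not increase the error under $H_0$. For every input, the expected number of codewords in Bob's cap is
$$\lceil n^2/p\rceil(1-\tau^2)^{n/2}e^{O(\log n)}=e^{nJ_1+o(n)}.$$
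Label collisions therefore add at most $e^{-nE_1+o(n)}$ to the error under $H_1$. $\square$

*Proof of Theorem 2.* For the converse, fix $v$ and restrict the inputs to $|X|^2,|Y|^2\in[nv,nv+1]$. Fixing radii and randomness as above gives (14) for this $v$. Since $\kappa_{\rho_1}\le0\le\kappa_{\rho_0}$, Lemma 5(b) yields (3).

Now assume (3). With $q=\psi'(s\kappa)$,
$$\partial_\tau C_{\alpha,\tau}(\kappa)=\frac1{1-q^2}\left(\frac{\alpha q}{s}-\frac{\tau}{1-\tau^2}\right).$$
This is negative for $\tau\ge\alpha$ and positive for $\tau\le-\alpha$. By continuity and this monotonicity, (3) extends to all $|\tau|<1$.

For small $\epsilon>0$, the sets $K_j=\{(v,\tau):F_{\rho_j}(v,\alpha,\tau)\le E_j-\epsilon\}$ are then compact and disjoint. Alice sends the index of $\hat u$. With $O(\log n)$ more bits, she sends $|X|/\sqrt n$, truncated at $n$ and rounded to precision $1/n$.

Bob outputs the $j$ for which $K_j$ is nearer to his estimate of $(V,T)$. For large $n$, he outputs $j$ whenever quantization succeeds and $(V,T)\in K_j$. By Lemma 9, the exponents are at least $E_j-\epsilon$. Letting $\epsilon\to0$ slowly with $n$ completes the proof. $\square$

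*Proof of Corollary 3.* For $\epsilon<\epsilon'<1$, the sign of an estimate tests $P_{\epsilon'}$ against $P_{-\epsilon'}$. At $\tau=0$ the two functions in (3) coincide, and by (11) their minimum over $v$ is $E_{\epsilon'}(R)$. Letting $\epsilon'\downarrow\epsilon$ gives the upper bound.

For the lower bound, take $0<\epsilon'<\epsilon$ and $\alpha=\sqrt{1-e^{-2R}}$. Choose a finite nonempty grid in $(-1+\epsilon',1-\epsilon')$ whose gaps, including those to the endpoints, are at most $\epsilon-\epsilon'$.

For each grid point $c$, consider the thresholds $c\pm\epsilon'$ with $E_0=E_1=E_{\epsilon'}(R)$. Cauchy–Schwarz gives $\sqrt{1-\rho_0^2}+\sqrt{1-\rho_1^2}\le2\sqrt{1-\epsilon'^2}$, so $a\le\alpha$. Hence $\alpha_\lambda=\alpha$ for some $\lambda\ge1$. By (12), the same unbinned message lets Bob run all these tests, each with exponents at least $E_{\epsilon'}(R)$.

Bob reports the largest $c$ whose test outputs $0$, or the smallest grid point if there is none. If every test with $|\rho-c|\ge\epsilon'$ is correct, his error is at most $\epsilon$. A union bound and $\epsilon'\uparrow\epsilon$ finish the proof. $\square$
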